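# Exact Rates for Universal Alignment: Test-Time Scaling against Multi-Output, Adaptive and Personalized Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Zheng showed that $k$ samples from one suitably trained model beat any single response with probability $k/(k+1)$. For opponents that output $\ell$ responses, they placed the optimal win rate between $\frac{k+1-\ell}{k+1}$ and $\frac{k}{k+\ell}$ and asked for its value. We solve this problem for random utility preferences, which include rankings and mixtures of Plackett–Luce models. For all $k$ and $\ell$, the optimal win rate of test-time scaling is
$$1-\frac{\ell}{k+1}\Big(1-\big(1-\tfrac1\ell\big)^{k+1}\Big).$$
Neither earlier bound is tight when $\ell\ge2$. We also find the exact rate of general multi-output policies. With equal and growing budgets, the equilibrium of the multi-player alignment game can have win rate tending to $0$, optimal test-time scaling attains $1/e$, and correlated generation attains $1/2$. Independent samples from $k$ different models cannot improve the limit $1/e$.

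We then consider two further opponents. Against one that sees the samples, the optimal loss is $\frac\ell k(1+\ln\frac k\ell)$ for $k\ge \ell$, up to an additive $\frac1{2k}$. Against one with $I$ nats of information about the user, we determine the optimal loss exactly and show that it decays only as $I/\ln k$.

## 1 Introduction

Users of a language model disagree about what makes a good answer. A provider can respond by personalizing the model, or by keeping one model and letting each user pick among several of its answers. Cai and Zheng [1] gave the second approach a theoretical foundation, which they call *universal alignment* (U-alignment). For every population and every $k$, some policy has the property that its $k$ independent samples lose to any fixed response with probability at most $1/(k+1)$. No method of generating $k$ responses has a better guarantee.

The opponent in that theorem gives one answer, knows nothing about the user, and moves without seeing the samples. A competing system need not accept these restrictions. It may offer its own shortlist, serve different groups with different models, or revise the answers it is shown. This leads to the question:

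> *How many samples from a single model are needed to match an opponent that diversifies, reacts or personalizes?*

### 1.1 Our Model and Results

#### 1.1.1 Policies and Opponents

We fix a prompt, since every construction applies prompt by prompt. The set $\mathcal Y$ of responses is finite.

**Definition 1 (Policies).** A *$k$-output policy* is a distribution over $\mathcal Y^k$. It is *independent* if it has the form $p_1\otimes\cdots\otimes p_k$. It is *test-time scaled* if it has the form $p^{\otimes k}$ for a single-output policy $p\in\Delta(\mathcal Y)$.

The *loss* of a policy is the probability that a random user strictly prefers the opponent's best response to all $k$ responses of the policy. The *win rate* is one minus the loss.

**Definition 2 (Opponents).**

- An *$\ell$-output opponent* draws $\ell$ responses from an arbitrary distribution over $\mathcal Y^\ell$.
- An *adaptive $\ell$-output opponent* chooses $\ell$ responses after seeing the policy's responses, without seeing the user.
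- An *$I$-personalized opponent* draws one response $Y$ from a distribution that depends on the user's type $\omega$. The mutual information between $\omega$ and $Y$ is at most $I$ nats.

The *optimal loss* of a class of policies against a class of opponents is
$$\sup_{\text{instances}}\ \inf_{\text{policies}}\ \sup_{\text{opponents}}\ \text{loss}.$$
Against $\ell$-output opponents, one minus this quantity is the optimal rate of $\ell$-U-alignment in [1].

#### 1.1.2 Our Results

Write $k=a\ell+b$ with integers $a\geq 0$ and $0\le b<\ell$, and define
$$M_{k,\ell}=\frac{1-b/\ell}{a+1}+\frac{b/\ell}{a+2},\qquad
L_{k,\ell}=\int_0^1\Big(1-\frac x\ell\Big)^kdx=\frac{\ell}{k+1}\Big(1-\big(1-\tfrac1\ell\big)^{k+1}\Big).$$

**Informal Theorem.** *Against $\ell$-output opponents, the optimal loss is exactly $L_{k,\ell}$ for test-time scaled policies and exactly $M_{k,\ell}$ for general $k$-output policies.*

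Theorems 1 and 2 are the formal statements. They settle the problem posed in [1, Section 5.1]. The table summarizes the limits as $k,\ell\to\infty$ with $k/\ell\to r\ge1$.

| Policy | Opponent | Limiting optimal loss | Ratio $r$ giving win rate $1/2$ |
|---|---|---|---|
| test-time scaled | test-time scaled [1] | $1/(1+r)$ | $1$ |
| general | $\ell$-output | $1/(1+r)$ at integers, linear in between | $1$ |
| test-time scaled or independent | $\ell$-output | $(1-e^{-r})/r$ | $1.59\ldots$ |
| test-time scaled | adaptive $\ell$-output | $(1+\ln r)/r$ | $5.35\ldots$ |

**The price of independent generation.** For $\ell=1$, independent sampling is as good as any way of producing a list. This fails for all $k,\ell\ge2$. The gap persists for large budgets even when each sample comes from its own model (Theorem 3).

**Limits of the multi-player alignment game.** The guarantee $\frac{k+1-\ell}{k+1}$ is tight for the equilibrium policies of [1] (Proposition 1). Reaching $L_{k,\ell}$ therefore needs a different objective. Ours truncates the win probability from below, and no-regret self-play solves it (Proposition 2).

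**Adaptive and personalized opponents.** Adaptivity costs a logarithmic factor (Theorem 4). Personalization costs much more. Any fixed positive amount of information about the user slows convergence from order $1/k$ to order $1/\ln k$, however the list is generated (Theorem 5).

### 1.2 Related Works

**Social choice theory.** Nash learning from human feedback [2] computes a maximal lottery [3]. Stable lotteries extend maximal lotteries to committees [4, 5], and the upper bound in Theorem 1 adapts their minimax argument. The product form was obtained for rankings in [6] and for more general preferences in [1].

Lemma 1 is the random utility version of the existence of $g$-stable lotteries [7]; see also [8]. That notion builds on the activation functions of Charikar et al. [9]. Our truncated objective is closely related to their device of confining a challenger to a fixed fraction of the voters. The upper bound in Theorem 4 follows the threshold argument of Song, Nguyen and Lin [10]. Our contribution is to identify the optimal objectives and to prove matching lower bounds.

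**Test-time personalization.** Recent work studies how to select among sampled responses for a particular user [11, 12]. As in [1], we assume perfect selection and optimize the generator. Our lower bounds on the loss therefore hold for every selector.

## 2 Preliminaries

### 2.1 Preferences

We use the random utility model of [1]. A user has a type $\omega\sim\mathcal D$. Given $\omega$, each copy of a response $y$ receives an independent utility from a distribution $Q_{\omega,y}$. A list is as good as its best copy. Point masses give populations of rankings, and Gumbel noise gives mixtures of Plackett–Luce models.

All our upper bounds on the loss hold in this model. All our lower bounds use finite populations of strict rankings.

For upper bounds, we attach an independent uniform label to each copy and break utility ties by label. This can only increase the loss. We call the lexicographically ordered pair (utility, label) the copy's *score*.

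### 2.2 Quantiles and Stable Policies

Fix $p\in\Delta(\mathcal Y)$. Draw a type $\omega$ and the score $Z$ of a copy of $y$. The *quantile* of this copy is
$$X_p^y=\Pr[\text{a fresh sample from }p\text{ has score above }Z\mid \omega,Z].$$
Smaller quantiles are better. We use three facts.

1. For fixed $(\omega,Z)$, the quantile is linear in $p$.
2. Given $(\omega,Z)$, the copy beats $k$ independent samples from $p$ with probability $(1-X_p^y)^k$.
3. If $y\sim p$, then $X_p^y$ is uniform on $[0,1]$ given $\omega$, because scores have no atoms.

**Lemma 1.** *For every continuous $g:[0,1]\to\mathbb R$, some $p\in\Delta(\mathcal Y)$ satisfies*
$$\mathbb E\,g(X_p^y)\le\int_0^1g(x)\,dx\qquad\text{for all }y\in\mathcal Y.$$

*Proof.* Let $u_y(p)=\mathbb E\,g(X_p^y)$. The vector $u(p)$ is continuous in $p$, and Fact 3 gives
$$\langle p,u(p)\rangle=\int_0^1g.\tag{1}$$
Map $p$ to the Euclidean projection of $p+u(p)$ onto the simplex. By Brouwer's theorem this map has a fixed point $p$. The projection inequality gives $\langle q-p,u(p)\rangle\le0$ for all $q\in\Delta(\mathcal Y)$. Take $q$ to be the point mass at $y$ and apply (1). ∎

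We call such a policy *$g$-stable*.

## 3 Multi-Output Policies: The Exact Rate

One instance gives the lower bounds for both general and test-time scaled policies.

**The group instance.** There are $\ell$ equally large groups of users and $\ell$ blocks of $m\ge k$ responses each. A user in group $j$ ranks block $j$ first, in a uniformly random order. The other responses follow in a fixed order.

Consider the opponent that draws one uniform response from each block. Suppose a list of $k$ responses has $k_j$ entries in block $j$. The opponent's response in that block is absent from the list with probability at least $1-k/m$. In that case a user of group $j$ prefers it to the whole list with probability at least $1/(k_j+1)$. The loss of the list is therefore at least
$$\Big(1-\frac km\Big)\frac1\ell\sum_{j=1}^\ell\frac1{k_j+1}.\tag{2}$$

**Theorem 1.** *For all $k,\ell\ge1$, the optimal loss of $k$-output policies against $\ell$-output opponents is $M_{k,\ell}$.*

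*Proof.* **Upper bound.** By the minimax theorem, it suffices to answer a given distribution $\sigma$ over $\mathcal Y^\ell$. Draw independent lists $T_1,\dots,T_{a+1}\sim\sigma$. Output all of $T_1,\dots,T_a$, together with the entries in $b$ uniformly chosen positions of $T_{a+1}$. This is a list of $k$ responses.

Let $T_0\sim\sigma$ be the opponent's list. Given $\omega$, the best scores of $T_0,\dots,T_{a+1}$ are i.i.d. The best copy in $T_{a+1}$ is retained with probability $b/\ell$, independently of all scores. If it is retained, the opponent wins with probability $1/(a+2)$. Otherwise the opponent must still beat $T_1,\dots,T_a$, so it wins with probability at most $1/(a+1)$. The loss is at most $M_{k,\ell}$.

**Lower bound.** Let $\varphi$ be the piecewise linear function with $\varphi(n)=1/(n+1)$ at the nonnegative integers. It is convex, and $\varphi(k/\ell)=M_{k,\ell}$. By Jensen's inequality, (2) is at least $(1-k/m)M_{k,\ell}$ for every list. Let $m\to\infty$. ∎

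Thus the win rate $k/(k+\ell)$ can be guaranteed exactly when $\ell$ divides $k$, even if responses may be correlated arbitrarily.

## 4 Single-Output Policies: Power and Limits of Test-Time Scaling

### 4.1 Limits of the Multi-Player Alignment Game

In the game of [1], each of $k+1$ players chooses a single-output policy. A player's payoff is the probability that its response strictly beats the other $k$ responses. If $p$ is a symmetric equilibrium, a union bound shows that $p^{\otimes k}$ has loss at most $\ell/(k+1)$. That analysis cannot be improved.

**Proposition 1.** *For all $k,\ell\ge1$ and $\varepsilon>0$, some population of rankings has a symmetric equilibrium $p$ for which $p^{\otimes k}$ has loss at least $\min\{1,\ell/(k+1)\}-\varepsilon$ against an $\ell$-output opponent.*

*Proof.* Take $m$ ordinary responses and $\ell$ special responses $z_1,\dots,z_\ell$. Put
$$v_m=\frac1m\sum_{i=0}^{m-1}\Big(\frac im\Big)^k,\qquad \gamma=\min\{v_m,1/\ell\}.$$
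Every user orders the ordinary responses uniformly at random. There are $\ell$ disjoint groups of users, each of mass $\gamma$. Group $j$ ranks $z_j$ first. All users outside group $j$ rank $z_j$ below every ordinary response.

Let $p$ be uniform on the ordinary responses. Against $p^{\otimes k}$, each ordinary response earns $v_m$ and each special response earns $\gamma\le v_m$. Hence $p$ is a symmetric equilibrium. Its loss against $(z_1,\dots,z_\ell)$ is $\ell\gamma$, and $v_m\to1/(k+1)$ as $m\to\infty$. ∎

### 4.2 The Optimal Test-Time Scaled Policy

The equilibrium above ignores several minorities, each slightly too small to justify a deviation. An opponent with a list can serve all of them. To prevent this, we reward a response only on the users who place it in their top $1/\ell$ quantile. Define
$$c=(1-1/\ell)^k,\qquad g_{k,\ell}(x)=\max\{(1-x)^k-c,\,0\}.$$

**Theorem 2.** *For all $k,\ell\ge1$, the optimal loss of test-time scaled policies against $\ell$-output opponents is $L_{k,\ell}$. Every $g_{k,\ell}$-stable policy guarantees this loss.*

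*Proof.* **Upper bound.** Write $g=g_{k,\ell}$. Fix any $p$ and any opposing list $(y_1,\dots,y_\ell)$. The opponent's best copy has the smallest quantile, so Fact 2 gives
$$\text{loss}\le\mathbb E\max_j\,(1-X_p^{y_j})^k\le c+\sum_{j=1}^\ell\mathbb E\,g(X_p^{y_j}).\tag{3}$$
If $p$ is $g$-stable, the right side is at most
$$c+\ell\int_0^{1/\ell}\big((1-x)^k-c\big)dx=\ell\int_0^{1/\ell}(1-x)^kdx=L_{k,\ell}.\tag{4}$$
Such a policy exists by Lemma 1. Averaging extends the bound to random opposing lists.

**Lower bound.** In the group instance, suppose $p$ puts mass $w_j$ on block $j$. Then $k_j\sim\mathrm{Bin}(k,w_j)$, and
$$\mathbb E\frac1{k_j+1}=\int_0^1\mathbb E(1-x)^{k_j}dx=\int_0^1(1-w_jx)^kdx.$$
This is convex in $w_j$, and the $w_j$ have mean $1/\ell$. By (2), the loss is at least $(1-k/m)L_{k,\ell}$. Let $m\to\infty$. ∎

The proof shows that $L_{k,\ell}=\mathbb E\,\varphi(B)$ for $B\sim\mathrm{Bin}(k,1/\ell)$, whereas $M_{k,\ell}=\varphi(\mathbb EB)$. When $k,\ell\ge2$, the function $\varphi$ is not affine on the support of $B$. Consequently
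$$\frac{\ell}{k+\ell}\le M_{k,\ell}<L_{k,\ell}<\frac{\ell}{k+1}.$$
With equal budgets, $M_{k,k}=1/2$, while $L_{k,k}\le\int_0^1e^{-x}dx=1-1/e$ and $L_{k,k}\to1-1/e$.

**Remark 1.** The improvement over the union bound needs more than the axioms in [1, Property 1]. Let a list $T$ strictly beat a list $S$ with probability $\min\{1,|T|/(|S|+1)\}$, and define weak preference by antisymmetry. All four axioms hold, and every policy has loss $\min\{1,\ell/(k+1)\}$.

### 4.3 Sampling from Different Models

In the group instance, one could match the optimal list by assigning a specialized model to each position. This does not work in general, because the right division into specialties may itself have to be random.

**Theorem 3.** *For all $k,\ell\ge1$, the optimal loss of independent policies against $\ell$-output opponents is at least*
$$\frac\ell k\Big(1-\big(1-\tfrac1\ell\big)^k\Big)-\frac1{2\ell}.$$
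*In particular, it lies between $L_{k,\ell}-\frac1{2\ell}$ and $L_{k,\ell}$.*

*Proof.* Let $\mathcal Y=\mathbb Z_N\times[\ell]$, and call the two coordinates *position* and *style*. A user draws a uniform starting position $o$ and independent uniform styles $\chi(s)$ for $s\in\mathbb Z_N$. She ranks the *matched* responses $(s,\chi(s))$ first, in the order $s=o,o+1,\dots,o-1$. The other responses follow in a fixed order. Write $t<s$ if position $t$ comes before position $s$ in her order.

Fix an independent policy. Let $s_1,\dots,s_k$ be the positions of its responses, and let $n_t$ count those equal to $t$. Define
$$\Pi_s(n)=\prod_{t<s}(1-n_t/\ell)_+ .$$
Given $o$ and the policy's responses, $\Pi_s(n)$ is a lower bound on the probability that the policy has no matched response before position $s$.

The opponent chooses $j\in[k]$ uniformly and draws an independent copy $s_j'$ of $s_j$. It outputs all $\ell$ styles at position $s_j'-1$, so one of its responses is matched. That position immediately precedes $s_j'$ unless $s_j'=o$, which has probability $1/N$. Hence
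$$\text{loss}\ge\frac1k\sum_{j=1}^k\mathbb E\,\Pi_{s_j'}(n)-\frac1N.\tag{5}$$

Let $n^{-j}$ be the counts without sample $j$. Restoring that sample lowers $\Pi_{s_j'}$ by at most $1/\ell$, and only if $s_j<s_j'$. This event has probability at most $1/2$.

The policy is independent, so $s_j$ and $s_j'$ have the same law given $(o,n^{-j})$. Also, sample $j$ does not enter the product $\Pi_{s_j}$. Therefore
$$\mathbb E\,\Pi_{s_j'}(n)\ge\mathbb E\,\Pi_{s_j'}(n^{-j})-\frac1{2\ell}=\mathbb E\,\Pi_{s_j}(n)-\frac1{2\ell}.\tag{6}$$

Finally, $n_s\ge\ell\,[1-(1-n_s/\ell)_+]$. Telescoping along the user's order gives
$$\sum_j\Pi_{s_j}(n)=\sum_sn_s\Pi_s(n)\ge\ell\Big(1-\prod_s(1-n_s/\ell)_+\Big)\ge\ell\big(1-(1-1/\ell)^k\big).$$
The last step uses $(1-n/\ell)_+\le(1-1/\ell)^n$ and $\sum_sn_s=k$.

Combine this with (5) and (6), and let $N\to\infty$. The first term of the resulting bound equals $\int_0^1(1-x/\ell)^{k-1}dx\ge L_{k,\ell}$. The upper bound is Theorem 2. ∎

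For $k=\ell$, no independent policy can guarantee a win rate above $(1-1/k)^k+1/(2k)$. This is below $1/2$ for all $k\ge3$, and it tends to $1/e$.

### 4.4 Computing the Optimal Policy by Self-Play

Let $u_y(p)=\mathbb E\,g_{k,\ell}(X_p^y)\in[0,1]$. In round $t$, a learner plays $p^t$ and receives the reward vector $u(p^t)$. Its regret is
$$\mathrm{Reg}^T=\max_y\sum_{t=1}^T\big(u_y(p^t)-\langle p^t,u(p^t)\rangle\big).$$

**Proposition 2.** *Let $\bar p=\frac1T\sum_tp^t$. The policy $\bar p^{\otimes k}$ has loss at most $L_{k,\ell}+\ell\,\mathrm{Reg}^T/T$ against every $\ell$-output opponent.*

*Proof.* The function $g_{k,\ell}$ is convex, so each $u_y$ is convex by Fact 1. By (1),
$$u_y(\bar p)\le\frac1T\sum_tu_y(p^t)\le\int_0^1g_{k,\ell}+\frac{\mathrm{Reg}^T}T.$$
Substitute this into (3) and use (4). ∎

Multiplicative weights therefore reaches loss $L_{k,\ell}+\varepsilon$ in $O(\ell^2\log|\mathcal Y|/\varepsilon^2)$ rounds. It never optimizes over the opponent's $|\mathcal Y|^\ell$ lists.

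## 5 Extensions to Adaptive and Personalized Opponents

### 5.1 Adaptive Opponents

Let $H_n=\sum_{i=1}^n1/i$.

**Theorem 4.** *For $k\ge\ell\ge1$, the optimal loss $A_{k,\ell}$ of test-time scaled policies against adaptive $\ell$-output opponents satisfies*
$$\frac\ell k\,(1+H_k-H_\ell)\ \le\ A_{k,\ell}\ \le\ \min_{\beta\in[0,1]}\big\{\ell\beta+(1-\beta)^k\big\}.$$
*In particular,*
$$\frac\ell k\Big(1+\ln\frac k\ell\Big)-\frac1{2k}\ \le\ A_{k,\ell}\ \le\ \frac\ell k\Big(1+\ln\frac k\ell\Big).$$

*Proof.* **Upper bound.** Choose a continuous $g\ge\mathbf 1_{[0,\beta]}$ with $\int_0^1 g\le\beta+\varepsilon$, and let $p$ be $g$-stable. The opponent can win only if one of two events occurs.

- All $k$ sampled copies have quantile above $\beta$. By Fact 3, this has probability $(1-\beta)^k$.
- Some opposing copy has quantile at most $\beta$. The opposing list is independent of the user, so stability bounds this probability by $\ell(\beta+\varepsilon)$.

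Let $\varepsilon\to0$.

**Lower bound.** Use Condorcet's cyclic profile on $\mathbb Z_N$, in which a user draws a uniform $o$ and ranks $o\succ o+1\succ\cdots\succ o-1$. Fix any $p$. Extend its quantile function to a nondecreasing map $R:\mathbb R\to\mathbb Z$ with $R(u+1)=R(u)+N$.

Sort $k$ independent uniform points of $[0,1)$ as $U_1<\dots<U_k$, and put $U_0=U_k-1$. Draw an independent uniform shift $\tau\in[0,1)$ and set $s_j=R(U_j+\tau)$. Modulo $N$, the multiset $\{s_1,\dots,s_k\}$ is distributed as $k$ independent samples from $p$. Since $\int_0^1[R(u+d+\tau)-R(u+\tau)]\,d\tau=Nd$, we have
$$\mathbb E[s_j-s_{j-1}\mid U_1,\dots,U_k]=N(U_j-U_{j-1}).\tag{7}$$

The response $s_j-1$ beats the whole list for every user with $s_{j-1}<o<s_j$, read modulo $N$. These sets of users are disjoint for different $j$, and set $j$ has mass at least $(s_j-s_{j-1}-1)/N$.

The opponent's best reply does at least as well as choosing the $\ell$ indices with the largest spacings $U_j-U_{j-1}$. The $i$-th largest of $k$ uniform circular spacings has mean $\frac1k\sum_{t=i}^k\frac1t$ [13]. By (7), the loss is at least
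$$\frac1k\sum_{i=1}^\ell\sum_{t=i}^k\frac1t-\frac\ell N=\frac\ell k(1+H_k-H_\ell)-\frac\ell N.$$
Let $N\to\infty$.

For the last display of the theorem, take $\beta=\ln(k/\ell)/k$ in the upper bound. In the lower bound, use the trapezoid estimate $\ln(k/\ell)\le H_k-H_\ell+\frac1{2\ell}$. ∎

**Corollary 1.** *Five samples from a single-output policy are necessary and sufficient to guarantee win rate $1/2$ against an adaptive one-output opponent.*

*Proof.* For $k\le4$, we have $A_{k,1}\ge H_k/k\ge25/48$. For $k=5$, taking $\beta=1/3$ gives $A_{5,1}\le113/243$. ∎

For rankings, sufficiency is due to [10]. Necessity shows that bounding the *expected* opposition to an i.i.d. committee cannot yield Condorcet winning sets of size four.

### 5.2 Personalized Opponents

Define
$$\Psi_k(\theta)=\ln\int_0^1e^{\theta(1-x)^k}dx,\qquad\Lambda_k(I)=\inf_{\theta>0}\frac{I+\Psi_k(\theta)}\theta .$$

**Theorem 5.** *For all $k\ge1$ and $I>0$, the optimal loss against $I$-personalized opponents is $\Lambda_k(I)$. This holds both for test-time scaled policies and for general $k$-output policies. For fixed $I$,*
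$$\Lambda_k(I)=(1+o(1))\,\frac I{\ln k}\qquad\text{as }k\to\infty.$$

*Proof.* Let $h_\theta(x)=\exp(\theta(1-x)^k-\Psi_k(\theta))$, a probability density on $[0,1]$. Its relative entropy from the uniform density is $\theta\Psi_k'(\theta)-\Psi_k(\theta)$. This is continuous in $\theta$ and vanishes at $0$. It is unbounded, because $h_\theta$ concentrates at $x=0$ as $\theta\to\infty$. Choose $\theta>0$ at which it equals $I$.

We use the Donsker–Varadhan inequality
$$\mathbb E_PF\le\mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^F.$$
It shows that every density $h$ with relative entropy at most $I$ satisfies
$$\int_0^1(1-x)^kh(x)\,dx\le\Lambda_k(I).\tag{8}$$
For $h=h_\theta$, the left side is $\Psi_k'(\theta)=(I+\Psi_k(\theta))/\theta$, which is at least $\Lambda_k(I)$. Hence
$$\int_0^1(1-x)^kh_\theta(x)\,dx=\frac{I+\Psi_k(\theta)}\theta=\Lambda_k(I).\tag{9}$$

**Upper bound.** Let $p$ be $g$-stable for $g(x)=e^{\theta(1-x)^k}$. Let $P$ be the joint law of the type, the opponent's response $Y$ and its score. Let $P_0$ be the corresponding law when $Y$ is drawn from its marginal, independently of the type. Then $\mathrm{KL}(P\|P_0)\le I$, and stability gives $\mathbb E_{P_0}\,g(X_p^Y)\le e^{\Psi_k(\theta)}$. Therefore
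$$\theta\,\mathbb E_P(1-X_p^Y)^k\le I+\Psi_k(\theta).$$
By Fact 2 and (9), the loss is at most $\Lambda_k(I)$.

**Lower bound.** Let the user rank $m$ responses uniformly at random. The opponent draws $x\sim h_\theta$ and outputs the user's $\lceil mx\rceil$-th favorite response.

This response is marginally uniform. Its mutual information with the ranking equals the relative entropy of $\lceil mx\rceil$ from the uniform law on $[m]$. By data processing, this is at most $I$.

Any fixed list of $k$ responses lies entirely below rank $j$ with probability at least $((m-j-k)_+/m)^k$. As $m\to\infty$, the resulting lower bound on the loss of every policy tends to the integral in (9).

**Asymptotics.** For $z\in[0,1]$ and $\theta>0$ we have $e^{\theta z}\le1+ze^\theta$, so $\Psi_k(\theta)\le e^\theta/(k+1)$. Taking $\theta=\ln(k/\ln k)$ gives $\Lambda_k(I)\le(1+o(1))I/\ln k$.

For the converse, let $\delta=1/(k\ln k)$ and $w=I/\ln(1/\delta)$, with $k$ large enough that $w\le1$. Let $h$ be the mixture with weight $w$ on the uniform density on $[0,\delta]$ and weight $1-w$ on the uniform density on $[0,1]$. By convexity its relative entropy is at most $I$. Then (8) gives
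$$\Lambda_k(I)\ge w(1-k\delta)=(1-o(1))\,I/\ln k.\qquad\blacksquare$$

For fixed $I$ and $\varepsilon\to0$, guaranteeing loss $\varepsilon$ thus takes $\exp((1+o(1))I/\varepsilon)$ samples. About $1/\varepsilon$ samples suffice against an opponent with no information about the user.

## 6 Conclusion and Discussion

We determined the optimal rate of $\ell$-U-alignment for all $k$ and $\ell$, both for test-time scaling and for general lists. The optimality of independent sampling and of the multi-player alignment game does not extend from one-output to multi-output opponents. Adaptive and personalized opponents change the order of convergence as well.

**Limitations and discussions.** We do not settle the hardest remaining case, that of general $k$-output policies against adaptive opponents. Randomization does not help there, and for $\ell=1$ the problem contains the question of whether the largest Condorcet dimension is four or five (see [14]). Corollary 1 answers only its analogue for i.i.d. sampling. Theorems 3 and 4 leave additive gaps of at most $1/(2\ell)$ and $1/(2k)$.

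Our objectives depend on a response's quantile for an individual user. Estimating them requires several comparisons from the same user, and Proposition 2 assumes exact rewards. We have not evaluated the objectives on language models.

## References

1. Y. Cai and W. Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.
2. R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
3. P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
4. Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 2020.
5. Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020.
6. M. Charikar, P. Ramakrishnan, Z. Tan and K. Wang. Metric distortion for tournament voting and beyond. *EC*, 2025.
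7. Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang and Q. Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.
8. N. Shah. Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308, 2026.
9. M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates suffice to win a voter majority. *STOC*, 2025.
10. H. Song, T. Nguyen and Y.-S. Lin. A few good choices. arXiv:2506.22133, 2025.
11. L. Zhang and Y. He. Test-time personalization: A diagnostic framework and probabilistic fix for scaling failures. arXiv:2605.10991, 2026.
12. Y. Ma, F. Jiang, Z. Zhao and Y. Yu. Black-box test-time personalization: Optimality and collaboration. arXiv:2611.40278, 2026.
13. L. Holst. On the lengths of the pieces of a stick broken at random. *Journal of Applied Probability*, 1980.
14. D. Karabekyan and A. Karpov. Four candidates suffice in small electorates: Condorcet winning sets with few rankings or few voters. arXiv:2612.44599, 2026.
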